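# Thresholding Bandits with Low-Noise Duels: Instance-Wise Bounds Below the Inverse Squared Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Thresholding Bandit Problem with Dueling Choices (TBP-DC), cheap comparisons replace most of the pulls needed to find the arms above a threshold. The known bounds on the number of duels are sums of inverse squared Borda gaps, but the lower bound assumes that every duel is close to a fair coin. We determine how far the upper bound can be improved without that assumption. On every strongly stochastically transitive instance in which neither class is rare, an unpulled arm with gap $\Delta_i$ costs $s_i^2/\Delta_i^2+1/\Delta_i$ duels up to logarithms, where $s_i$ is the average standard deviation of its duels. We prove the lower bound instance by instance. We match it with one algorithm that knows nothing about the preference matrix and remains correct without transitivity. On some Bradley–Terry–Luce instances with $K$ arms, the guarantee falls from $\tilde O(K^2)$ to $\tilde O(K)$ duels. Intransitive instances incur one further term, which we show is necessary.

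## 1 Introduction

A thresholding bandit algorithm must decide which of $K$ arms have mean reward above a level $\tau$. Xu, Chen, Singh and Dubrawski (2020) introduced TBP-DC, in which the learner may also compare two arms. The two kinds of feedback are linked by one assumption: arms above the threshold have higher Borda scores than arms below it. Their Rank-Search (RS) algorithm pulls few arms and classifies the others with $\tilde O(H_{c,2})$ duels. They also prove a lower bound of order $H_{c,1}\le H_{c,2}$. Both quantities are sums of inverse squared score gaps.

That lower bound requires all winning probabilities to lie in $[3/8,5/8]$. Yet comparisons are attractive largely because they are reliable: a worker who is shown two very different items will rarely misorder them. RS gains nothing from this. It duels each arm against a fresh random opponent, and for a median arm the result is a fair coin even if every comparison is deterministic. Xu et al. leave adaptation to the noise level of comparisons as an open direction.

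A natural remedy is to learn which opponents produce uncertain outcomes and to spend more duels on them. This is costly, because there are $K$ opponents and detecting a variance $v$ takes about $1/v$ duels. We avoid learning the variances. Two arms face the same random opponent, and the opponent is called back only if exactly one of them won. A stopping rule for these rematches then gives each opponent the right share of the duels.

**Our contributions.** Section 3 presents Rematch-and-Split (RAS), which is correct in the full model of Xu et al. Up to logarithms, it pays
$$w_i=\frac{s_i^2+\omega}{\Delta_i^2}+\frac1{\Delta_i}$$
duels for arm $i$, where $\omega$ measures the failure of strong stochastic transitivity (SST). Section 4 gives examples where this improves quadratically on $H_{c,1}$. Section 5 shows that on every SST instance in which neither class is rare, even an algorithm designed for that instance must pay order $w_i$ for the arms it does not pull. It also shows that the term in $\omega$ cannot be removed.

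**Related Works.** The lower bound of Xu et al. adapts that of Heckel et al. (2019) for Borda ranking, which has the same $3/8$ restriction. Heckel et al. note that parametric methods, such as those of Szörényi et al. (2015), can do much better on nearly deterministic comparisons, at the price of trusting the model. Saad et al. (2023) choose informative opponents under a promise of monotonicity, with bounds for a fixed sub-Gaussian noise level. For us, transitivity affects only the cost and is never needed for correctness. Di et al. (2024) give variance-aware regret bounds for dueling bandits, and Zeng et al. (2026) combine rewards and duels for best-arm identification. Both work in generalized linear models. We know of no earlier matching instance-wise bounds for TBP-DC when winning probabilities approach 0 or 1.

Several ingredients of our estimator are classical. Jamieson et al. (2015) use a common random opponent to exploit sparsity. Attention to discordant pairs goes back to McNemar (1947), and replicating a sample after a rare event is the splitting method of Kahn and Harris (1951). The quantity $s_i^2$ is the variance of the Neyman (1934) allocation. Adaptive versions of that allocation, such as Carpentier and Munos (2011), sample every stratum. Our stopping rule reaches this variance, up to a constant and the distance between the two rows compared, at a cost that does not depend on the number of strata.

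## 2 Problem Setup

Arm $i\in[K]$ has an $R$-sub-Gaussian reward with mean $\mu_i\ne\tau$. It is *positive* if $\mu_i>\tau$ and *negative* otherwise. The goal is to classify every arm.

**Modes of interactions.** A pull of $i$ returns a reward. A duel between $i$ and $j$ is won by $i$ with probability $M_{ij}=1-M_{ji}$. All observations are independent. We put $M_{ii}=1/2$ and simulate a self-duel with a coin. The score of arm $i$ is
$$p_i=\frac1K\sum_{j\ne i}M_{ij},$$
which is $(K-1)/K$ times the score used by Xu et al. An *instance* must give every positive arm a strictly higher score than every negative arm.

**The fixed-confidence setting.** Fix $\delta\le0.1$. An algorithm is *$\delta$-correct* if, on every instance, it stops with a wrong answer with probability at most $\delta$. It *solves a given instance within $(N,m)$* if, with probability at least $0.9$, it stops after at most $N$ duels having pulled at most $m$ distinct arms.

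### 2.1 Problem Complexity

Complexity bounds are stated for instances with both classes nonempty.

**Gaps.** Let $i_u$ be a positive arm of lowest score and $i_l$ a negative arm of highest score. Set $\Delta_i=p_i-p_{i_u}$ for positive $i$ and $\Delta_i=p_{i_l}-p_i$ for negative $i$. Up to normalization, $H_{c,1}=\sum_{i\ne i_u,i_l}\Delta_i^{-2}$.

**Noise and intransitivity.** Define
$$s_i=\frac1K\sum_{j=1}^K\sqrt{M_{ij}(1-M_{ij})},\qquad \ell(i,k)=\frac1K\sum_{j=1}^K|M_{ij}-M_{kj}|,$$
$$\omega=\max_{i,k}\big(\ell(i,k)-|p_i-p_k|\big)\in[0,1].$$
Then $\omega=0$ exactly when the rows of $M$ are totally ordered entrywise. This is the SST condition. It holds for every increasing link function, including the Bradley–Terry–Luce (BTL) and Thurstone models.

**Duel complexity.** Let $w_i=(s_i^2+\omega+\Delta_i)/\Delta_i^2$, with $w_i=\infty$ if $\Delta_i=0$. An algorithm may settle a few hard arms by pulling them, so we define
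$$W_m=\min_{|U|\le m}\ \sum_{i\notin U}w_i .$$
Let $\gamma_m$ be the $(m+1)$-th smallest gap and $T_m=\lceil\log_2(2/\gamma_m)\rceil$.

**Balance.** Let $\kappa=\min\{p_{i_u},\,1-\frac1K-p_{i_l}\}$. If there are $k$ negative arms, their scores and that of $i_u$ sum to at least $\binom{k+1}{2}/K$, so $p_{i_u}\ge k/(2K)$. By symmetry, $\kappa$ is at least half the fraction of arms in the smaller class. Also $\kappa\ge3/16$ whenever all $M_{ij}\ge3/8$.

## 3 The Rematch-and-Split (RAS) Algorithm

### 3.1 Algorithm Description

The basic routine estimates a difference of two scores.

> **Algorithm 1: Rematch$(i,a,Q)$**, for arms $i,a$ and an integer $Q\ge1$.
> 1. Draw $J$ uniformly from $[K]$. In *round* $n$, duel $i$ against $J$ and $a$ against $J$, and record $Y_n=\mathbf 1\{i\text{ wins}\}-\mathbf 1\{a\text{ wins}\}$.
> 2. Play one round. If $Y_1=0$, return $0$.
> 3. Otherwise stop at the first $n\ge1$ with $n\,c_n\ge Q$, where $c_n=|Y_1|+\dots+|Y_n|$. Return $(Y_1+\dots+Y_n)/c_n$.

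Suppose rounds against $J$ are nonzero with probability $\theta$. Then $J$ is kept with probability $\theta$, and if $\theta\ge1/Q$ it stays for about $\sqrt{Q/\theta}$ rounds. Its expected share is thus proportional to $\sqrt\theta$, as in the Neyman allocation.

**Labels.** To *label* an arm, we run the Figure-Out-Label routine of Xu et al., or look up the answer if the arm was labeled before. Put $\eta_i=1+R^2/(\mu_i-\tau)^2$. With probability at least $1-\delta'$, that routine returns the class of $i$ after $O(\eta_i\log(\log(2\eta_i)/\delta'))$ pulls. Its $k$-th call uses $\delta'=\delta/(4k^2)$.

**Trials.** A *cluster* is a triple $(C,t,r)$. Here $C$ is a set of undecided arms whose scores should span at most $2^{-t}$. We call $t$ the depth and $r\ge t$ the generation. A *trial* on this cluster uses
$$v=2^{r-2t},\qquad L_r=\lceil\log(16K(r+1)^3/\delta)\rceil,\qquad n_r=2^{r+15}L_r .$$
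Fix any $a\in C$. For each $i\in C$ in turn, call Rematch$(i,a,\lceil1/v\rceil)$ $n_r$ times and let $\hat d_i$ be the mean output. The trial *fails*, and ends at once, if the calls for an arm are unfinished after $10n_r$ rounds or their mean squared output exceeds $14v$. Otherwise it *succeeds*. A completed trial lasts between $n_r$ and $10|C|n_r$ rounds.

Like RS, the main algorithm alternates between estimating scores and labeling. It holds at most two clusters. When there are two, one is *lower* and the other *upper*.

> **Algorithm 2: RAS$(m,\delta)$.** Start with the cluster $([K],0,0)$. Two rules apply throughout.
> - *Cross rule.* If an arm of the lower cluster is labeled positive, declare the upper cluster positive and delete it. If an arm of the upper cluster is labeled negative, declare the lower cluster negative and delete it.
> - *Small rule.* If a cluster has at most $2m$ arms, label them all, declare them accordingly, and delete it.
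>
> While a cluster remains, take a *step*: each cluster plays one round of its trial. Then process, one at a time, each remaining cluster $(C,t,r)$ whose trial has ended. After a failure, replace it by $(C,t,r+1)$. After a success, put $\varepsilon=2^{-t}/20$ and proceed as follows.
> 1. Label one representative of each nonempty bin $\{i\in C:k\varepsilon\le\hat d_i<(k+1)\varepsilon\}$, $k\in\mathbb Z$.
> 2. Let $x_-$ be the largest $\hat d_i$ of a negative representative, or $-\infty$ if there is none. Let $x_+$ be the smallest $\hat d_i$ of a positive representative, or $+\infty$ if there is none.
> 3. Declare $i\in C$ negative if $\hat d_i<x_--2\varepsilon$ and positive if $\hat d_i>x_++2\varepsilon$. Let $C'$ be the rest of $C$.
> 4. If $4\varepsilon<x_+-x_-<\infty$, *split*: replace $C$ by the lower cluster $\{i\in C':\hat d_i\le x_-+\varepsilon\}$ and an upper cluster holding the rest of $C'$. Otherwise replace $C$ by $C'$. New clusters have depth $t+1$ and generation $r+1$.

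A split requires representatives of both labels, so the cross rule has already deleted any other cluster.

### 3.2 Theoretical Analysis

**Lemma 1.** *Let $X$ be the output of Rematch$(i,a,Q)$ and $\nu$ its number of rounds. Then $|X|\le1$, $\nu\le Q$ and $\mathbb EX=p_i-p_a$. Moreover, let $z$ be any arm, suppose $\ell(i,a),\ell(i,z),\ell(a,z)\le D$, and put $\sigma=2\sqrt{s_z^2+D}$. Then*
$$\mathbb E\nu\le1+2\sigma\sqrt Q,\qquad \mathbb EX^2\le D+3\sigma/\sqrt Q .$$

With $Q\approx\sigma^{-2}$, a constant expected number of duels gives a bounded, unbiased sample of variance $O(s_z^2+D)$. Under SST, arms with close scores have close rows, so $D$ shrinks with the cluster.

**Theorem 2.** *For $2\le m<K$, RAS$(m,\delta)$ is $\delta$-correct. If $W_m<\infty$, then with probability at least $1-\delta$ it returns the correct answer, and its numbers of duels and of labeled arms satisfy*
$$n_{\rm duel}=O\Big(W_m\log\frac{KT_m}{\delta}\Big),\qquad n_l=O\big((m+\log K)\,T_m\big).$$

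**Remark.** On the same event, a labeled arm $i$ receives $O(\eta_i\log(n_l\log(2\eta_i)/\delta))$ pulls, as in RS.

For $m=2$ we have $W_2=O(H_{c,1})$, and $\gamma_2$ is at least half the minimum gap $\gamma^*$ of Xu et al. So on every instance our bounds are at least as good, up to constants, as their $O(H_{c,2}\log(K\log(1/\gamma^*)/\delta))$ duels and $O(\log K\log(1/\gamma^*))$ labels.

To force termination when $W_m=\infty$, one can label an extra arm after each trial and stop once all arms are labeled. The proof bounds the number of trials by $O(T_m\log K)$, so the theorem is unaffected.

## 4 Implications of Upper Bounds in Special Cases

Let $K$ be even, let the positive arms be those with $i>K/2$, and let $\delta$ and all $\eta_i$ be of constant order. Take $2\le m\le K/2$. Both examples satisfy SST and have $\kappa\ge1/4$.

**Example 1 (rare mistakes).** Let $M_{ij}=1-\xi$ for $i>j$, with $0\le\xi\le1/4$. Consecutive scores differ by $(1-2\xi)/K$, and $s_i\asymp\sqrt\xi+1/K$. An arm $d$ places beyond $i_u$ or $i_l$ has $w_i\asymp\xi K^2/d^2+K/d$. Hence
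$$W_m\asymp\frac{\xi K^2}{m}+K\log\frac Km .$$

**Example 2 (BTL).** Let $M_{ij}=F(\beta(i-j)/K)$, where $F(x)=1/(1+e^{-x})$ and $1\le\beta\le K$. Telescoping gives
$$K(p_{i+1}-p_i)=F(\beta i/K)-F(\beta i/K-\beta)\in[F(\tfrac12)-F(0),\,1].$$
Since $\sqrt{F(x)(1-F(x))}\asymp e^{-|x|/2}$, we have $s_i\asymp1/\beta$. Hence
$$W_m\asymp\frac{K^2}{\beta^2m}+K\log\frac Km .$$

In both examples $H_{c,2}\ge H_{c,1}\asymp K^2$, whatever the noise level. When $\xi\le1/K$ or $\beta\ge\sqrt K$, RAS with $m=2$ uses $O(K\log^2K)$ duels and $O(\log^2K\log\log K)$ pulls. By Theorem 3 below, every $\delta$-correct algorithm that pulls at most $\sqrt K$ arms needs $\Omega(K\log K)$ duels.

Example 2 also shows what the rematches add. With a common opponent alone ($Q=1$), the second moment is at least of order $1/\beta$, the average variance of a duel. Rematches replace this by $1/\beta^2$, the squared average standard deviation.

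## 5 Lower Bounds

These bounds restrict only the number of distinct arms pulled. They hold even if a single pull reveals an arm's class.

### 5.1 An Arm-Wise Lower Bound

**Theorem 3.** *Suppose a $\delta$-correct algorithm solves an SST instance within $(N,m)$. Let $D_i$ count the duels involving $i$ among its first $N$ duels. Then all but at most $4m$ arms satisfy*
$$\mathbb ED_i\ge\frac{\kappa}{380}\,w_i\log\frac1\delta ,$$
*and the factor $\kappa$ can be dropped for those with $s_i^2>18\Delta_i$. Consequently,*
$$N\ge\frac{\kappa}{760}\,W_{4m}\log\frac1\delta .$$

Heckel et al. and Xu et al. lower a row of $M$ by a constant, which is impossible or easy to detect near 0 and 1. We lower each entry by an amount that depends on its value. This shifts the other scores unevenly, so the perturbation must also preserve their order.

### 5.2 Optimality of $n_{\rm duel}$

Theorems 2 and 3 immediately give the following.

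**Corollary 4.** *Let $1\le m<K/4$ and $T=T_{4m}$. Suppose some $\delta$-correct algorithm, possibly designed for the instance, solves an SST instance within $(N,m)$. Then with probability at least $1-\delta$, RAS$(4m,\delta)$ classifies all arms correctly, labels $O((m+\log K)T)$ of them, and uses*
$$O\Big(\frac N\kappa\Big(1+\frac{\log(KT)}{\log(1/\delta)}\Big)\Big)\quad\text{duels.}$$

For constant $\kappa$, this determines the trade-off between duels and pulled arms up to a logarithmic factor in the former and a polylogarithmic factor in the latter. The factor in duels is constant once $\delta\le1/(KT)$.

For any set of arms, $\sum w_i\ge\sum\Delta_i^{-1}\ge(\sum\Delta_i^{-2})^{1/2}$. On these instances, low noise can therefore reduce the inverse-squared-gap cost of the unpulled arms at most to its square root. The examples reach this limit up to logarithms.

Without transitivity, low noise is not enough.

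**Theorem 5.** *Take integers with $8\le h\le b\le k/12$ and $\sqrt b\le g\le b$, and let $K=k+h+2$. There is a family of instances with the following properties.*

1. *Every member has $\omega\le6b/K$. It has $h$ arms with $\Delta_i=g/K$ and $s_i=(h+2)/(2K)$. All its other arms, except $i_u$ and $i_l$, have $\Delta_i\ge1/10$.*
2. *If a $\delta$-correct algorithm solves every member within $(N,\lfloor h/8\rfloor)$, then $N\ge hbK/(3200g^2)$.*

The bound is $\Omega(\omega/\Delta_i^2)$ for each of the $h$ arms, matching the corresponding term of $w_i$. For example, take $b\asymp K$ and $g\asymp h\asymp\sqrt K$. Without the term in $\omega$, $W_2$ would be $O(K)$, yet $\Omega(K^{3/2})$ duels are needed.

## 6 Conclusion

Inverse squared gaps overstate the duel complexity of TBP-DC when comparisons are reliable. On balanced SST instances the true cost of an arm is $s_i^2/\Delta_i^2+1/\Delta_i$, and it can be attained without assuming SST or knowing the noise. Two questions remain. When one class is rare, our bounds can differ by a further factor $1/\kappa$. For intransitive matrices, we have shown that the term in $\omega$ is necessary in the worst case, but not on each instance.

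## References

- A. Carpentier and R. Munos (2011). Finite time analysis of stratified sampling for Monte Carlo. *NeurIPS*.
- Q. Di, T. Jin, Y. Wu, H. Zhao, F. Farnoud and Q. Gu (2024). Variance-aware regret bounds for stochastic contextual dueling bandits. *ICLR*.
- R. Heckel, N. B. Shah, K. Ramchandran and M. J. Wainwright (2019). Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics*. arXiv:1606.08842.
- K. Jamieson, S. Katariya, A. Deshpande and R. Nowak (2015). Sparse dueling bandits. *AISTATS*. arXiv:1502.00133.
- H. Kahn and T. E. Harris (1951). Estimation of particle transmission by random sampling. *NBS Applied Mathematics Series* 12.
- E. Kaufmann, O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Q. McNemar (1947). Note on the sampling error of the difference between correlated proportions or percentages. *Psychometrika*.
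- J. Neyman (1934). On the two different aspects of the representative method. *JRSS*.
- E. M. Saad, N. Verzelen and A. Carpentier (2023). Active ranking of experts based on their performances in many tasks. *ICML*. arXiv:2306.02628.
- B. Szörényi, R. Busa-Fekete, A. Paul and E. Hüllermeier (2015). Online rank elicitation for Plackett–Luce: a dueling bandits approach. *NeurIPS*.
- Y. Xu, X. Chen, A. Singh and A. Dubrawski (2020). Thresholding bandit problem with both duels and pulls. *AISTATS*. arXiv:1910.06368.
- Q. Zeng, X. Wang, J. Shen, X. Liu, F. Kong and J. Zuo (2026). Best arm identification in generalized linear bandits via hybrid feedback. arXiv:2605.05745.

## A Proofs

Write $\mathrm{kl}$ for the Bernoulli relative entropy. We use
$$x\log\frac1y-\log2\ \le\ \mathrm{kl}(x,y)\ \le\ \frac{(x-y)^2}{y(1-y)}.\tag{1}$$
We also use the Chernoff bounds for the mean $\bar Z$ of $n$ i.i.d. variables in $[0,b]$ with expectation $\mu\le\bar\mu$:
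$$\Pr[\bar Z\le\mu/2]\le e^{-n\mu/(8b)},\qquad\Pr[\bar Z>2\bar\mu]\le e^{-n\bar\mu/(3b)}.\tag{2}$$

### A.1 Proof of Lemma 1

Clearly $|X|\le1$. If $Y_1\neq0$ then $c_n\ge1$ for all $n$, so $\nu\le Q$.

Condition on $J=j$. A round has mean $d_j=M_{ij}-M_{aj}$ and is nonzero with probability
$$\theta_j=M_{ij}(1-M_{aj})+M_{aj}(1-M_{ij})\ge|d_j|.$$
We claim that
$$\mathbb E[X\mid j]=d_j,\qquad\mathbb E[\nu\mid j]\le1+2\sqrt{Q\theta_j},\qquad\mathbb E[X^2\mid j]\le|d_j|+3\sqrt{\theta_j/Q}.\tag{3}$$
This is trivial if $\theta_j=0$. Otherwise drop the subscript, and let $\mathbb E_*$ also condition on $Y_1\ne0$.

Given the sequence $(|Y_n|)_{n\ge1}$, the nonzero $Y_n$ are independent signs with mean $d/\theta$. Both $\nu$ and $c_\nu$ are functions of that sequence, and $\nu c_\nu\ge Q$. Therefore
$$\mathbb E_*X=\frac d\theta,\qquad\mathbb E_*X^2\le\frac{d^2}{\theta^2}+\mathbb E_*\frac1{c_\nu}\le\frac{d^2}{\theta^2}+\frac{\mathbb E_*\nu}{Q}.$$
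Let $k=\lceil\sqrt{Q\theta}\rceil$ and let $\nu_k$ be the time of the $k$-th nonzero round. Then $\nu\le\max\{\nu_k,\lceil Q/k\rceil\}\le\nu_k+Q/k$, and $\mathbb E_*\nu_k=1+(k-1)/\theta$. Hence
$$\mathbb E_*\nu\le1+2\sqrt{Q/\theta}\le3\sqrt{Q/\theta}.$$
The event $Y_1\ne0$ has probability $\theta$, and outside it $X=0$ and $\nu=1$. Together with $d^2/\theta\le|d|$, this proves (3).

The function $x(1-y)+y(1-x)$ is 1-Lipschitz in each variable on $[0,1]^2$, so
$$\theta_j\le2M_{zj}(1-M_{zj})+|M_{ij}-M_{zj}|+|M_{aj}-M_{zj}|.$$
Subadditivity and concavity of the square root give $\mathbb E\sqrt{\theta_J}\le\sqrt2s_z+\sqrt{2D}\le\sigma$. Now average (3) over $j$, using $\mathbb Ed_J=p_i-p_a$ and $\mathbb E|d_J|\le D$. ∎

### A.2 Proof of Theorem 2

**Lemma 6.** *For a trial on $(C,t,r)$, both of the following hold with probability at least $1-4Ke^{-L_r}$.*

*(a) If the trial succeeds, then $|\hat d_i-(p_i-p_a)|\le\varepsilon=2^{-t}/20$ for all $i\in C$.*

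*(b) If the scores in $C$ span at most $2^{-t}$, and $v\ge s_z^2+\omega+2^{-t}$ for some $z\in C$, then the trial succeeds.*

*Proof.* Draw all the calls in advance, ignoring early termination. Since $r\ge t$, we have $v\ge20\varepsilon$, $n_rv\ge2^{15}L_r$ and $Q=\lceil1/v\rceil\le2^r$. Also $n_r\varepsilon^2=2^{15}L_rv/400$. Fix $i\in C$.

(a) If $\mathbb EX^2>28v$, then by (2) the mean square is at most $14v$ with probability at most $e^{-L_r}$. Otherwise Bernstein's inequality bounds the probability of an error above $\varepsilon$ by
$$2\exp\Big(-\frac{n_r\varepsilon^2}{56v+4\varepsilon/3}\Big)\le2\exp\Big(-\frac{2^{15}L_r}{400\cdot57}\Big)\le2e^{-L_r}.$$

(b) Lemma 1 applies with $D=\omega+2^{-t}\le v$ and $\sigma\le2\sqrt v$. It gives $\mathbb EX^2\le7v$. It also gives $\mathbb E\nu\le5$, because either $Q=1/v$ or $\nu=Q=1$. By (2), the two failure conditions have probabilities at most $e^{-7n_rv/3}$ and $e^{-5n_r/(3Q)}$. Each is at most $e^{-L_r}$.

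A union bound over $i$ finishes the proof. ∎

**The good event.** The clusters of a run form a tree whose levels are the generations. After a split only its two children remain, so all splits lie on one path from the root. Generation $r$ therefore has at most $r+1$ clusters. Each trial uses fresh samples, so the probability that some trial violates Lemma 6 is at most $\sum_r4K(r+1)e^{-L_r}\le\delta/2$. Some call of Figure-Out-Label violates its guarantee with probability at most $\sum_k\delta/(4k^2)\le\delta/2$. From now on assume that neither happens.

**Correctness.** We show by induction that:

- the scores in a cluster of depth $t$ span at most $2^{-t}$;
- all scores in the lower cluster are strictly below all scores in the upper cluster;
- all declarations are correct.

An arm declared positive by the cross rule or by item 3 has a strictly higher score than some positive arm, so it is positive. The negative case is symmetric, and the small rule uses correct labels.

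After a success, every estimate is within $\varepsilon$ of that of a representative. So every $i\in C'$ has
$$\hat d_i\in[x_--2\varepsilon,\,x_-+\varepsilon]\cup[x_+-\varepsilon,\,x_++2\varepsilon],$$
where an interval with infinite endpoints is omitted. In a split, these intervals are more than $2\varepsilon$ apart, so the two new clusters are strictly ordered by score. In every case the estimates in a new cluster span at most $8\varepsilon$. Its scores thus span at most $10\varepsilon=2^{-t-1}$. This completes the induction and proves $\delta$-correctness.

**Boundary clusters.** Call a cluster a *boundary cluster* if it contains $i_u$ or $i_l$. We need three facts.

(F1) *At every step, some cluster is a boundary cluster.* No positive arm has a lower score than $i_u$, so $i_u$ can leave only by the small rule. When it does, any cluster above it is deleted by the cross rule, and any cluster below it is entirely negative. So as long as some positive arm is undecided, $i_u$ is undecided. The same holds for negative arms and $i_l$.

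(F2) *A cluster that splits contains both $i_u$ and $i_l$.* It contains arms of both classes, so $i_u$ and $i_l$ are undecided. Their scores lie between those of its negative and its positive arms, so neither can be in the other cluster.

(F3) *Every arm of a boundary cluster of depth $t$ has $\Delta_i\le2^{-t}$.* Indeed, every arm satisfies $\Delta_i\le\min\{|p_i-p_{i_u}|,|p_i-p_{i_l}|\}$.

**Number of duels.** Write $T=T_m$. The clusters containing $i_u$ form a path in the tree. Consider those that run a trial, and let $C_0\supseteq C_1\supseteq\cdots$ be their arm sets at successive depths. Put
$$\Gamma_t=4^t\Big(\min_{z\in C_t}s_z^2+\omega\Big)+2^t .$$
Then $\Gamma_0\ge1$ and $\Gamma_{t+1}\ge2\Gamma_t$. By Lemma 6(b), a trial on this path succeeds whenever $2^r\ge\Gamma_t$.

It follows by induction that every trial on the path has $2^r\le2\Gamma_t$. This holds at the root. After a failure, $2^{r+1}<2\Gamma_t$. After a success, $2^{r+1}\le4\Gamma_t\le2\Gamma_{t+1}$.

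Since $|C_t|>2m$, (F3) gives $\gamma_m\le2^{-t}$, so $t\le T-1$. Since $\Gamma_t\le\frac94 4^t$, we also get $r\le2t+2\le2T$. The trials at depth $t$ have distinct generations, so together they last $O(L_{2T}|C_t|\Gamma_t)$ rounds.

Let $U$ attain the minimum in $W_m$. As $|C_t\setminus U|\ge|C_t|/2$, (F3) yields
$$\sum_t|C_t|\Gamma_t\le2\sum_{z\notin U}\ \sum_{t\ge0:\,2^t\le1/\Delta_z}\big(4^t(s_z^2+\omega)+2^t\big)\le4W_m .$$
The same argument applies to $i_l$. By (F1), there are $O(L_{2T}W_m)$ steps. Each step uses at most four duels, which proves the duel bound and termination.

**Number of labels.** Boundary clusters run at most $2(2T+1)$ trials. By (F2), the splits occur at distinct depths below $T$. Let their generations be $r_1<\dots<r_q$, where $q\le T$, and set $r_{q+1}=2T$.

Item 3 never removes $i_u$ or $i_l$. So every non-boundary cluster lies on a non-branching path that starts at a child of a split, whose sibling contains both $i_u$ and $i_l$. Consider such a path starting at the $k$-th split. It ends, by the cross rule, no later than when the sibling's line splits or meets the small rule.

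Until then, the sibling's line runs trials of distinct generations at most $r_{k+1}$. Since $n_{r+1}\ge2n_r$, these last at most $20Kn_{r_{k+1}}$ steps in total. A completed trial of generation $r$ lasts at least $n_r$ steps. Hence completed trials on the non-boundary path have
$$r_k<r\le r_{k+1}+\log_2(20K).$$
Summing over $k$ gives at most $2T+T\log_2(20K)$ such trials.

There are thus $O(T\log K)$ completed trials. After a success the estimates span at most $22\varepsilon$, so at most 23 representatives are labeled. The tree has at most $T+1$ leaves, so the small rule labels at most $2m(T+1)$ arms. ∎

### A.3 Proof of Theorem 3

We let the first pull of an arm reveal its entire reward sequence. We cut off the run just before it would exceed $N$ duels or $m$ pulled arms. Let $\pi_i$ be the probability that this truncated run pulls $i$. Since $\sum_i\pi_i\le m$, at most $4m$ arms have $\pi_i>1/4$.

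Fix any other arm $i$. Assume it is positive; the negative case follows by replacing $M$ with $1-M$ and exchanging the classes.

**Alternative instances.** Let $f:[0,1]\to[0,1]$ be strictly increasing with $f(y)\le y$. For $j\ne i$ set $M'_{ij}=f(M_{ij})$ and $M'_{ji}=1-f(M_{ij})$. Give $i$ a negative reward distribution and change nothing else. We claim that this is an instance provided that
$$p'_i<p_{i_u}.\tag{4}$$

Let $k,k'\ne i$ have $p_k>p_{k'}$. By SST, row $k$ dominates row $k'$ entrywise, strictly in some entry. In these rows only column $i$ changes, through the strictly increasing map $x\mapsto1-f(1-x)$. Thus $p'_k>p'_{k'}$. Moreover, every positive $k\ne i$ has $p'_k\ge p_k\ge p_{i_u}>p'_i$. This proves the claim.

**Change of measure.** Let $\mathcal E$ be the event that the algorithm stops before the cutoff, never pulls $i$, and declares $i$ positive. Its probability is at least $0.9-\delta-1/4\ge0.55$ on the given instance and at most $\delta$ on the alternative.

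Stop the run also at its first attempt to pull $i$. Then only duels involving $i$ have different laws on the two instances. Apply the chain rule and data processing for relative entropy, as in Kaufmann et al. (2016). With (1) and $\delta\le0.1$, we get
$$\mathbb ED_i\cdot\sup_y\mathrm{kl}(y,f(y))\ge0.55\log\frac1\delta-\log2\ge\frac15\log\frac1\delta.\tag{5}$$

**First perturbation.** Take $f(y)=(1-\lambda)y$ with $\Delta_i/p_i<\lambda<1$. Then (4) holds and $\mathrm{kl}(y,f(y))\le\log\frac1{1-\lambda}$. As $\lambda\downarrow\Delta_i/p_i$, this bound tends to $\log(p_i/p_{i_u})\le\Delta_i/\kappa$. Since $D_i\le N$, (5) forces $\Delta_i>0$ and
$$\mathbb ED_i\ge\frac{\kappa}{5\Delta_i}\log\frac1\delta .$$
If $s_i^2\le18\Delta_i$, then $w_i\le19/\Delta_i$ and the claimed bound follows.

**Second perturbation.** Now suppose $s_i^2>18\Delta_i>0$, so that $i\ne i_u$. We first check that $s_i\ge3/(4K)$. Otherwise $\Delta_i<1/(32K^2)$, and SST gives $0\le M_{i,i_u}-\frac12\le K\Delta_i<\frac1{32}$. The columns $i$ and $i_u$ alone would then contribute more than $\frac1{2K}+\frac1{4K}$ to $s_i$, a contradiction.

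Hence the off-diagonal part $s=s_i-\frac1{2K}$ satisfies $s\ge s_i/3$ and $s^2>2\Delta_i$. Take $\lambda=2\Delta_i/s$ and
$$f(y)=\max\big\{y/2,\ y-\lambda\sqrt{y(1-y)}\big\}.$$
This function is convex, vanishes at 0 and is positive on $(0,1]$, so it is strictly increasing. Since $\lambda\sqrt y\le y/2+\lambda^2/2$, we have $y-f(y)\ge\lambda\sqrt{y(1-y)}-\lambda^2/2$. Therefore
$$p_i-p'_i\ge\lambda s-\frac{\lambda^2}2=2\Delta_i-\frac{2\Delta_i^2}{s^2}>\Delta_i ,$$
which is (4).

The map $f$ fixes 0 and 1. For $0<y<1$ we have $f(y)(1-f(y))\ge y(1-y)/2$ and $(y-f(y))^2\le\lambda^2y(1-y)$. Using (1) and $w_i\le\frac{19}{18}s_i^2/\Delta_i^2$,
$$\mathrm{kl}(y,f(y))\le2\lambda^2\le\frac{72\Delta_i^2}{s_i^2}\le\frac{76}{w_i}.$$
Now (5) gives $\mathbb ED_i\ge w_i\log(1/\delta)/380$.

Finally, $\kappa\le1$ and $\sum_iD_i\le2N$, so summing over arms gives the bound on $N$. ∎

### A.4 Proof of Theorem 5

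**The family.** Block $A$ consists of $h$ *hard* arms and two arms $u,l$. Block $B$ has $k$ arms. Duels within a block are fair coins, and duels across blocks are deterministic. Each hard arm loses to exactly $b$ arms of $B$, arm $u$ to exactly $b+g$, and arm $l$ to exactly $b+2g$. The family consists of all choices of these loss sets. The hard arms and $u$ are positive, the others are negative, and all arms of a class share one reward distribution.

For $j\in B$ we have
$$K(p_l-p_j)\ge\Big(\frac{h+1}2+k-3b\Big)-\Big(\frac{k-1}2+h+2\Big)\ge\frac k8 ,$$
and $K\le5k/4$. So each member is an instance with $i_u=u$ and $i_l=l$, and the stated values of $\Delta_i$ and $s_i$ follow.

Two arms in the same block have $\ell\le6b/K$. A row of $B$ exceeds a row of $A$ in at most $3b+h+2\le6b$ columns, each time by $1/2$. Hence $\omega\le6b/K$.

**Choosing an arm.** Fix the loss sets of $u$ and $l$, and draw those of the hard arms independently and uniformly. Truncate the run as in Section A.3. At least $h/2$ hard arms are pulled with probability at most $1/4$. One of them, say $i$, has at most $2N/h$ duels against $B$ in expectation.

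Let $n=\lfloor40N/h\rfloor$. If $n>k/2$, then $N>hK/100$, and we are done because $g^2\ge b$. So assume $n\le k/2$.

Let $\mathcal E$ be the event that the algorithm stops before the cutoff, never pulls $i$, duels $i$ against $B$ at most $n$ times, and declares $i$ positive. By Markov's inequality,
$$\Pr[\mathcal E]\ge0.9-0.1-0.25-0.05=0.5 .$$
In the alternative, $i$ is negative and has a uniform loss set of size $b+2g$. It then ties with $l$, and the bound on $p_l-p_j$ still holds, so this is an instance. There $\mathcal E$ has probability at most $0.1$.

**Comparing two urns.** The results of $i$ against successive new opponents in $B$ are draws without replacement from an urn of $k$ balls. The urn holds $b$ losses in the first experiment and $b+2g$ in the alternative. Whether $\mathcal E$ occurs can be simulated from the first $n$ draws and independent randomness with the same law in both experiments. So the relative entropy between the laws of these $n$ draws is at least $\mathrm{kl}(0.5,0.1)>1/2$.

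After $t<n$ draws, let $x$ be the number of losses left in the first urn. The next draw is a loss with probability $x/(k-t)$ in the first experiment, and $(x+2g)/(k-t)\le1/2$ in the alternative. By (1), it contributes at most $8g^2/((k-t)(x+1))$ to the relative entropy.

In the first experiment $x$ is hypergeometric. The identity $\binom bx/(x+1)=\binom{b+1}{x+1}/(b+1)$ and Vandermonde's formula give
$$\mathbb E\frac1{x+1}\le\frac{k+1}{(b+1)(k-t+1)}\le\frac2b .$$
The chain rule therefore yields $1/2\le32ng^2/(kb)$. Hence
$$N\ge\frac{hn}{40}\ge\frac{hbk}{2560\,g^2}\ge\frac{hbK}{3200\,g^2}.\qquad∎$$
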